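\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}
\newcommand\Z{{\bf Z}}
\newcommand\F{{\bf F}}
\newcommand\R{{\bf R}}
\newcommand\e{{\bf e}}
\newcommand\f{{\bf f}}
\newcommand\va{{\bf a}}
\newcommand\vb{{\bf b}}
\newcommand\bz{{\bf 0}}
\title{On the complexity of saving one factor in exact nonnegative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The nonnegative rank of an $N\times N$ nonnegative matrix lies between its rank $k$ and its order $N$. Vavasis proved that deciding whether it equals $k$ is NP-hard. We show, for every fixed $\epsilon>0$: (1) that it is NP-hard even to distinguish nonnegative rank $k$ from nonnegative rank $N$, at any prescribed rank with $N^{1/2+\epsilon}\le k\le N-1$; (2) that, unless ${\rm P}={\rm NP}$, no polynomial-time algorithm for factorization with $k$ factors attains a finite approximation ratio, even if it may use $N-1$ factors; and (3) that, when the rank is not prescribed, it is NP-hard to distinguish nonnegative rank at most $N^\epsilon$ from nonnegative rank $N$. The reductions are deterministic and use integers of polynomial magnitude.
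\end{abstract}

\section{Exact nonnegative matrix factorization}

Nonnegative matrix factorization (NMF) describes a dataset as an additive mixture of a few features. It became a standard method of data analysis after the work of Lee and Seung \cite{LeeSeung}, and it had been studied earlier in probability and linear algebra; see Cohen and Rothblum \cite{CohenRothblum}.

An NMF of $A$ with $K$ factors is an equation $A=WH$ in which $W$ has $K$ columns and $W,H\ge0$. (Inequalities between matrices are entrywise.) The least possible $K$ is the nonnegative rank $\rank_+(A)$. A nonnegative $N\times N$ matrix satisfies the two trivial bounds
\[
\rank(A)\le\rank_+(A)\le N,
\]
the second because $A=IA$. The problem EXACT NMF of Vavasis \cite{Vavasis} asks whether the first bound is attained. His main theorem is that this problem is strongly NP-hard.

Much has been learned since. Shitov \cite{ShitovEasy} gave a short proof that computing $\rank_+$ is NP-hard and traced the argument to Jiang and Ravikumar \cite{JiangRavikumar}. He also proved completeness for the existential theory of the reals \cite{ShitovUniv}. Optimal factors may have to be irrational \cite{Chistikov,ShitovEasy}. Arora, Ge, Kannan and Moitra \cite{AGKM} showed that the exponential time hypothesis rules out deciding $\rank_+(A)\le K$ in time $N^{o(K)}$, while for fixed $K$ the problem is solvable in time $N^{O(K^2)}$ \cite{Moitra}. For inputs that need not have an exact factorization, Vandaele \cite{Vandaele} recently proved that finding the best approximation with two factors is strongly NP-hard.

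These results concern an exact threshold on the number of factors. They leave room for an efficient algorithm that returns, say, $2k$ factors for every yes-instance of EXACT NMF of rank $k$. The closest published work on large gaps that we know is of two kinds. Chalermsook, Heydrich, Holm and Karrenbauer \cite{CHHK} proved that Boolean rank, which depends only on the positions of the zeros, is NP-hard to approximate within $N^{1-\epsilon}$. Kwan, Sauermann and Zhao \cite{KSZ} constructed matrices of rank $N^{o(1)}$ and nonnegative rank $N^{1-o(1)}$.

We prove that one cannot efficiently tell the two trivial bounds apart. Fix $\epsilon\in(0,1/2)$ and any polynomial-time computable integer function $k(N)$ such that
\[
N^{1/2+\epsilon}\le k(N)\le N-1
\]
for all large $N$. Write $\|M\|$ for the largest absolute value of an entry of $M$.

\vspace{0.1in}
\underline{\bf GAP NMF:} The input is an $N\times N$ matrix $B$ of positive integers, written in unary, with $\rank(B)=k(N)$. It is a yes-instance if $\rank_+(B)=\rank(B)$. It is a no-instance if $\|B-WH\|>1$ for all $W,H\ge0$ of inner dimension at most $N-1$; in particular $\rank_+(B)=N$. The input is promised to be of one of these two kinds.

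\vspace{0.1in}
Our main result, Theorem~\ref{thm:main}, is that {\em GAP NMF is NP-hard for every such $\epsilon$ and $k(N)$.} Any algorithm for EXACT NMF solves GAP NMF, so this contains the theorem of \cite{Vavasis}. At the low end of the range, it widens the gap between $k$ and $k+1$ to a gap between $k$ and almost $k^2$. At the high end, it says that EXACT NMF is already hard for $(k+1)\times(k+1)$ matrices of rank $k$; with one row or column fewer the answer is always yes. Throughout the range the gap is the largest that the size of the matrix permits.

There are two parts to the proof. In Section~\ref{sec:frame} we reduce a problem called ONE-SIDED FRAME to GAP NMF. In Section~\ref{sec:nphard} we reduce graph coloring to ONE-SIDED FRAME; two published theorems, stated there, are used without proof. Consequences for approximate factorization, nonnegative rank and intermediate polytopes are collected in Section~\ref{sec:conseq}.

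\section{Reduction from One-Sided Frame}
\label{sec:frame}

The equality $\rank_+(B)=\rank(B)$ is awkward to maintain during a construction. In this section we show that it can be imposed at the end, provided that the unknown factors lie in known subspaces of small dimension. We first treat the case in which a subspace is known for both factors, and then the case in which it is known for only one. Here and below, instances are assumed to be larger than a suitable constant.

The no-instances will be described by their zeros. A {\em rectangle} of a nonnegative matrix $A$ is a product of a set of rows and a set of columns on which all entries of $A$ are positive. Call an $N\times N$ nonnegative matrix {\em saturated} if, for some integer $p\ge1$, there is a set $\Sigma$ of $pN$ positions of positive entries such that no rectangle contains more than $p$ of them. The following lemma is a quantitative form of the usual rectangle covering bound.

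\begin{lemma}
\label{lem:robust}
Let $A$ be a saturated $N\times N$ integer matrix with $\|A\|\le a$, and let $\eta=1/(8aN^2)$. Then $\|A-WH\|>\eta$ for all $W,H\ge0$ of inner dimension at most $N-1$.
\end{lemma}

\begin{proof}
Suppose that $M=WH$ satisfies $\|A-M\|\le\eta$. Each $(x,y)\in\Sigma$ has $M(x,y)\ge1/2$, so $W(x,t)H(t,y)\ge1/(2N)$ for some $t$. There are fewer than $N$ values of $t$, so one of them serves a set $\Sigma'\subseteq\Sigma$ of more than $p$ positions. For $(x,y),(x',y')\in\Sigma'$,
\[
M(x,y')M(x',y)\ge W(x,t)H(t,y')W(x',t)H(t,y)\ge\frac1{4N^2}.
\]
Since $M(x',y)<2a$, we get $M(x,y')>\eta$ and hence $A(x,y')>0$. The rows and columns that meet $\Sigma'$ therefore form a rectangle of $A$ containing $\Sigma'$, which is a contradiction.
\end{proof}

The next problem is a relative of the problem P1 of \cite{Vavasis}, without its conditions on rank. It has a fixed parameter $\theta\in(0,1)$. In an instance of order $N$, a matrix $M$ is called {\em small} if it has integer entries and $\|M\|\le N$.

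\vspace{0.1in}
\underline{\bf TWO-SIDED FRAME$(\theta)$:} The input consists of small matrices $U\in\Z^{N\times d}$, $X\in\Z^{d\times d}$ and $V\in\Z^{d\times N}$, where $d\le N^\theta$ and where $U$, $V$ and $A=UXV$ are nonnegative. It is a yes-instance if $X=PQ$ for small matrices $P,Q$ of inner dimension at most $N^\theta$ with $UP\ge0$ and $QV\ge0$. It is a no-instance if $A$ is saturated.

\begin{theorem}
\label{thm:pad}
If $\theta<1/2+\epsilon$, then TWO-SIDED FRAME$(\theta)$ reduces in polynomial time to GAP NMF.
\end{theorem}

\begin{proof}
Let $k=k(N)$, $m=k-2$ and $K=m-2d$. For large $N$ we have $K\ge N^\theta$. In a yes-instance we may therefore pad $P$ and $Q$ with zeros so that their inner dimension is exactly $K$. Note that $\|A\|\le N^5$, and define the polynomially bounded integers $1/\eta,\lambda,C,\gamma,\beta,\mu$ by
\[
\eta=\frac1{8N^7},\qquad \lambda=\frac{20N^4}{\eta},\qquad C=\lambda N^4+1,
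\]
\[
\gamma=2C+m,\qquad \beta=N^2\gamma,\qquad \mu=\frac{32N\beta}{\eta}.
\]
We build three pairs $(W_i,H_i)$ from the input alone. Alongside them we describe changes of basis, depending on $P$ and $Q$, that make these pairs nonnegative in a yes-instance.

The first step replaces $P$ and $Q$ by one invertible matrix. With blocks of sizes $d,K,d$, put
\[
W_0=\begin{pmatrix}U&0&0\end{pmatrix},\qquad
H_0=\begin{pmatrix}XV\\0\\V\end{pmatrix},
\]
so that $W_0H_0=A$. In a yes-instance, let
\[
T_0=\begin{pmatrix}I&P&0\\0&I&-Q\\0&0&I\end{pmatrix},\qquad
T_0^{-1}=\begin{pmatrix}I&-P&-X\\0&I&Q\\0&0&I\end{pmatrix}.
\]
Then
\[
W:=W_0T_0=\begin{pmatrix}U&UP&0\end{pmatrix},\qquad
H:=T_0^{-1}H_0=\begin{pmatrix}0\\QV\\V\end{pmatrix}
\]
have all their entries in $[0,N^3]$.

The second step spends two more dimensions to make the factors strictly positive. Let $\e\in\R^N$ and $\f\in\R^m$ be vectors of ones, and put
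\[
W_1=\begin{pmatrix}\lambda W_0&\e&\bz\end{pmatrix},\qquad
H_1=\begin{pmatrix}\lambda H_0\\\gamma\e^T\\\e^T\end{pmatrix},
\]
so that $W_1H_1=\lambda^2A+\gamma\e\e^T$ and $\|W_1\|,\|H_1\|\le\beta$. In a yes-instance, let $T_1={\rm diag}(T_0,1,1)\,R$, where
\[
R=\begin{pmatrix}I&\bz&-\f\\\f^T&1&C\\\bz^T&0&1\end{pmatrix},\qquad
R^{-1}=\begin{pmatrix}I&\bz&\f\\-\f^T&1&-C-m\\\bz^T&0&1\end{pmatrix}.
\]
Then $\|T_1\|,\|T_1^{-1}\|\le\beta$, and
\[
W_1T_1=\begin{pmatrix}\lambda W+\e\f^T&\e&C\e-\lambda W\f\end{pmatrix},\quad
T_1^{-1}H_1=\begin{pmatrix}\lambda H+\f\e^T\\C\e^T-\lambda\f^TH\\\e^T\end{pmatrix}.
\]
By the choice of $C$, every entry of these two matrices is at least 1.

The third step fixes the rank. Let $E$ consist of the first $k$ columns of the $N\times N$ identity matrix, and put
\[
W_2=\mu W_1+\tau E,\qquad H_2=\mu H_1+\tau E^T.
\]
The leading $k\times k$ minors of $W_2$ and $H_2$ are monic polynomials of degree $k$ in $\tau$. We can thus find $\tau\in\{0,\ldots,2k\}$ for which both are nonzero. The output of the reduction is $B=W_2H_2$. It has rank exactly $k$, and its entries are polynomially bounded integers. Moreover,
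\begin{equation}
\|B-\mu^2(\lambda^2A+\gamma\e\e^T)\|\le2\tau\mu\beta+\tau^2\le8N\mu\beta=\mu^2\eta/4,
\label{eq:close}
\end{equation}
so these entries are positive.

In a yes-instance, all entries of $W_2T_1$ and $T_1^{-1}H_2$ are at least $\mu-2N\beta>0$. Their product is $B$, so $\rank_+(B)=k$.

Consider a no-instance. Since $\gamma\le5\lambda N^4=\lambda^2\eta/4$, inequality (\ref{eq:close}) gives $\|B/(\lambda\mu)^2-A\|\le\eta/2$. Any matrix within distance 1 of $B$, once divided by $(\lambda\mu)^2$, is then within distance $\eta$ of $A$. By Lemma~\ref{lem:robust} it has no NMF with fewer than $N$ factors.
\end{proof}

We now drop the knowledge of the right factor. A {\em frame} of {\em width} $d$ for a nonnegative matrix $A$ is a pair $(U,X)$ such that $A=UX$, $U\ge0$ and $U$ has $d$ columns. A {\em solution} of {\em size} $K$ for the frame is a pair $(P,Q)$ of inner dimension $K$ such that
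\[
X=PQ,\qquad UP\ge0,\qquad Q\ge0.
\]

\underline{\bf ONE-SIDED FRAME$(\theta)$:} The input is a frame of width at most $N^\theta$, consisting of small matrices, for an $N\times N$ nonnegative matrix $A$. It is a yes-instance if the frame has a solution of size at most $N^\theta$ consisting of small matrices. It is a no-instance if $A$ is saturated.

\begin{theorem}
\label{thm:tensor}
ONE-SIDED FRAME$(\theta)$ reduces in polynomial time to TWO-SIDED FRAME$((1+\theta)/2)$.
\end{theorem}

\begin{proof}
Given a frame $(U,X)$ of width $d$, output the three matrices on the right-hand side of
\[
A\otimes A^T=(U\otimes I_N)(X\otimes X^T)(I_N\otimes U^T),
\]
where $\otimes$ is the Kronecker product. The new order is $N^2$, the three matrices are small for this order, and the middle one is square of order $dN\le(N^2)^{(1+\theta)/2}$.

If $(P,Q)$ is a small solution of size $K\le N^\theta$, then $X\otimes X^T=(P\otimes Q^T)(Q\otimes P^T)$. These factors are small for the new order, and their inner dimension is $K^2\le N^{1+\theta}$. The two products required to be nonnegative are $(UP)\otimes Q^T$ and $Q\otimes(UP)^T$, so the output is a yes-instance.

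Suppose that $A$ is saturated, with witnesses $p$ and $\Sigma$. Then so is $A^T$, with the transposed set $\Sigma^T$. The set $\Sigma\times\Sigma^T$ gives $p^2N^2$ positions of positive entries of $A\otimes A^T$. A rectangle of $A\otimes A^T$ projects to a rectangle of $A$ and to a rectangle of $A^T$, so it contains at most $p^2$ of these positions. Hence $A\otimes A^T$ is saturated.
\end{proof}

\section{ONE-SIDED FRAME is NP-hard}
\label{sec:nphard}

We begin with two lemmas about the gadget used in the reduction. Let $G$ be a simple graph on a set $\Omega$ of $n$ vertices, with independence number $\alpha(G)$ and chromatic number $\chi(G)$. The splitting in the first proof is the one used by Zhu \cite{Zhu} for the fractional Hedetniemi conjecture.

\begin{lemma}
\label{lem:product}
If no two members of $T\subseteq\Omega^t$ are adjacent in all $t$ coordinates, then $|T|\le t\,\alpha(G)\,n^{t-1}$.
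\end{lemma}

\begin{proof}
The case $t=1$ is immediate. For $t>1$, write members of $T$ as $(v,w)\in\Omega\times\Omega^{t-1}$. Let $T'$ consist of those $(v,w)\in T$ for which no neighbor $v'$ of $v$ has $(v',w)\in T$. For each $w$ the set $\{v:(v,w)\in T'\}$ is independent, so $|T'|\le\alpha(G)n^{t-1}$. If $(v,w)$ and $(v,w')$ lie in $T\setminus T'$, then $(v',w)\in T$ for some neighbor $v'$ of $v$, and so $w$ and $w'$ cannot be adjacent in all coordinates. Induction, applied for each $v$, gives $|T\setminus T'|\le(t-1)\alpha(G)n^{t-1}$.
\end{proof}

Let $s=2^r$ and $b=n^s$. Let $\cal X$ be the set of $s\times s$ arrays $x=(x_{ij})$ of vertices, so that $|{\cal X}|=b^s$. Write $x_i$ for row $i$ of $x$, and $x_S$ for the rows indexed by $S\subseteq\{1,\ldots,s\}$. Arrays $x$ and $y$ {\em conflict in row $i$} if $x_{ij}$ is adjacent to $y_{ij}$ for some $j$. They {\em clash} if there is a nonempty interval $Z$ of row indices such that they conflict in every row of $Z$ and are equal in every other row.

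\begin{lemma}
\label{lem:clash}
Suppose that $\alpha(G)\le\sqrt n/s$. If no two members of ${\cal I}\subseteq{\cal X}$ clash, then $|{\cal I}|\le b^{1-r/4}|{\cal X}|$.
\end{lemma}

\begin{proof}
Assume that $\cal I$ is nonempty, and let $x$ be uniformly distributed on it. Let $\Ent$ denote Shannon entropy with logarithms to base $n$, so that each entry of $x$ has entropy at most 1. As in correlation rounding \cite{BRS}, we condition on a few random entries. Choose $J_1,\ldots,J_s$ uniformly from $\{1,\ldots,s\}$, independently of each other and of $x$. Put $\Pi_i=(J_i,x_{iJ_i})$ and $\Pi=(\Pi_1,\ldots,\Pi_s)$.

Let $Z$ be a nonempty interval, let $\bar Z$ be its complement, and choose a column $j_i$ for each $i\in Z$. Once $x_{\bar Z}$ is fixed, no two possible values of $(x_{ij_i})_{i\in Z}$ are adjacent in all coordinates, since they would come from clashing arrays. By Lemma~\ref{lem:product} there are at most $n^{|Z|-1/2}$ such values. The chain rule, and the fact that conditioning does not increase entropy, give
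\[
\sum_{i\in Z}\Ent\bigl(x_{ij_i}\mid x_{\bar Z},\,(x_{i'j_{i'}})_{i'\in Z\setminus\{i\}}\bigr)
\le\Ent\bigl((x_{ij_i})_{i\in Z}\mid x_{\bar Z}\bigr)\le|Z|-\frac12.
\]
Average this over all choices of the $j_i$. The $i$th term on the left becomes
\[
\frac1s\sum_{j=1}^s\Ent\bigl(x_{ij}\mid x_{\bar Z},\,(\Pi_{i'})_{i'\in Z\setminus\{i\}}\bigr).
\]
Conditioning on the rest of $\Pi$ as well, we obtain
\[
\sum_{i\in Z}\sum_{j=1}^s\Ent(x_{ij}\mid x_{\bar Z},\Pi)\le s|Z|-\frac s2.
\]
If $|Z|$ is even, then by subadditivity either the first or the second half of $Z$, call it $Z'$, satisfies
\begin{equation}
\Ent(x_{Z'}\mid x_{\bar Z},\Pi)\le s|Z'|-\frac s4.
\label{eq:half}
\end{equation}

Start with $Z=\{1,\ldots,s\}$, reveal the rows in $Z'$, and repeat with the interval $Z\setminus Z'$. At each stage the rows already revealed are exactly those in $\bar Z$. After $r$ stages one row is left, and its entropy is at most $s$. Adding the inequalities (\ref{eq:half}) gives $\Ent(x\mid\Pi)\le s^2-rs/4$. The $J_i$ are independent of $x$, and apart from them $\Pi$ consists of $s$ vertices. Therefore
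\[
\log_n|{\cal I}|=\Ent(x)\le s+\Ent(x\mid\Pi)\le s^2+s(1-r/4),
\]
which is the assertion.
\end{proof}

The reduction relies on the following two known theorems.

\vspace{0.1in}
{\bf Hardness of coloring} (Feige and Kilian \cite{FeigeKilian}, derandomized by Zuckerman \cite{Zuckerman}). {\em For every fixed $\zeta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\zeta$ from those with $\alpha(G)\le n^\zeta$.}

\vspace{0.1in}
{\bf Dispersers} (Zuckerman \cite{Zuckerman}). {\em For every $\delta>0$ there is an integer $c\ge1$ such that the following holds for every fixed rational $\sigma\in(0,1)$ and all large $\nu$. In time $2^{O(\nu)}$ one can construct maps $\phi_1,\ldots,\phi_D:\{0,1\}^\nu\to\{0,1\}^{\nu'}$, with $\nu'\ge\nu/c$ and $D\le c/\sigma$, such that for every set $\cal I$ of at least $2^{\delta\nu}$ strings, $\bigcup_j\phi_j({\cal I})$ contains at least a fraction $\rho=2^{-\sigma\nu}$ of $\{0,1\}^{\nu'}$.}

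\vspace{0.1in}
The second statement is the case $\rho=2^{-\sigma\nu}$ of Zuckerman's dispersers of degree $O(\nu/\log\rho^{-1})$ and output length $\Omega(\nu)$. Truncating the outputs does not decrease the fraction covered.

Fix $\theta\in(0,1)$ and choose constants in the following order. Let $\ell\ge6/\theta$ be an integer, let $\delta=1/\ell$, and let $c$ be the constant of the dispersers for this $\delta$. Let $r=25c\ell$ and $s=2^r$. Take an instance $G$ of the coloring problem with $\zeta=1/s$. By duplicating some vertices, each at most once, we make $n$ a power of two; this preserves $\chi(G)$ and at most doubles $\alpha(G)$. For large $n$ we then have
\begin{equation}
\chi(G)\le n^{1/s}\quad\mbox{(yes)}\qquad\mbox{or}\qquad\alpha(G)\le\sqrt n/s\quad\mbox{(no)}.
\label{eq:promise}
\end{equation}

We construct three matrices from $G$. The first has a zero wherever two arrays clash. For $z\in\{0,1\}^s$ let
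\[
g(z)=\Bigl(1-\sum_{i=1}^sz_i+\sum_{i=1}^{s-1}z_iz_{i+1}\Bigr)^2=\sum_{|S|\le4}g_Sz^S,
\]
where $z^S=\prod_{i\in S}z_i$ and the $g_S$ are integers. The expression in parentheses is 1 minus the number of runs of ones in $z$. Thus $g(\bz)=1$, and $g$ vanishes on the indicator vector of every nonempty interval. For $x,y\in{\cal X}$, let $h_i=1$ if they conflict in row $i$, and let $a_i=1$ if $x_i\ne y_i$ but they do not conflict in row $i$; otherwise these numbers are 0. Define
\begin{equation}
A_1(x,y)=g(h)+\sum_{|S|\le4}|g_S|\sum_{i\in S}a_i.
\label{eq:A1}
\end{equation}
This matrix is nonnegative, has ones on the diagonal, and vanishes on clashing pairs.

Matrices defined by the pattern of coordinates in which two tuples differ go back to Razborov \cite{Razborov} and Huang and Sudakov \cite{HuangSudakov}, and squares of low-degree polynomials are used to prescribe zeros in \cite{KSZ,deWolf}. The pairs with some $a_i=1$ play the part of the unspecified entries in Shitov's reduction from clique cover \cite{ShitovEasy}; for Boolean rank, such pairs are handled with graph products in \cite{CHHK}. Here the second term of (\ref{eq:A1}) will absorb their dependence on the unknown coloring.

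The second matrix is a derandomized product of the kind used in \cite{Zuckerman}. Take the dispersers with $\nu=cs\log_2b$ and $\sigma=r/(5cs)$. Truncate their outputs to $s\log_2b$ bits, which we identify with members of $\cal X$. Writing $N_2=2^\nu=b^{cs}$, we have
\begin{equation}
\rho=b^{-r/5},\qquad D\le 5c^2s/r,\qquad b^{5D}\le N_2^{25c/r}=N_2^\delta.
\label{eq:params}
\end{equation}
In particular, $D$ is bounded by a constant. For $u,v\in\{0,1\}^\nu$ define
\[
A_2(u,v)=\prod_{j=1}^DA_1(\phi_j(u),\phi_j(v)).
\]

The third matrix replaces each entry of $A_2$ by a block. Choose a prime $p$ with $\ell^2N_2^\delta\le p\le4\ell^2N_2^\delta$. Since $p^\ell\ge N_2$, we can assign to the strings $u$ distinct monic polynomials $f_u$ of degree $\ell$ over $\F_p$. Let $\Gamma_u=\{(t,f_u(t)):t\in\F_p\}$. For $\va,\vb\in\F_p^2$ define
\begin{equation}
A\bigl((u,\va),(v,\vb)\bigr)=A_2(u,v)\cdot[\vb-\va\in\Gamma_u\cap\Gamma_v],
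\label{eq:A}
\end{equation}
where a bracket is 1 if its condition holds and 0 otherwise. The order of $A$ is $N=N_2p^2$, which is polynomial in $n$.

It remains to specify a frame, and we start with $A_1$. Fix a row $\xi_0\in\Omega^s$. Let the columns of $U_1$ be the functions $x\mapsto[x_S=\xi]$, where $|S|\le4$ and $\xi\in(\Omega^s\setminus\{\xi_0\})^S$. There are at most $(sb)^4\le b^5$ of them, and their span contains every function that depends on at most four rows of $x$. By inclusion--exclusion, the coefficient of $(S,\xi)$ in any expansion of a function $F$ in these columns is
\begin{equation}
\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(x^{S'}),
\label{eq:coeff}
\end{equation}
where $x^{S'}$ agrees with $\xi$ on $S'$ and has all other rows equal to $\xi_0$. In particular the columns of $U_1$ are linearly independent. Each column of $A_1$ lies in their span by (\ref{eq:A1}). Hence $A_1=U_1X_1$, where $X_1$ is the integer matrix computed from (\ref{eq:coeff}).

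Frames and their solutions are preserved by two operations. First, for any map $\phi$, the matrix with entries $M(\phi(u),\phi(v))$ inherits a frame and a solution from $M$: select the corresponding rows of $U$ and columns of $X$ and $Q$. Second, let $M$ and $M'$ have frames $(U,X)$ and $(U',X')$. The row-by-row Kronecker product of $U,U'$ and the column-by-column Kronecker product of $X,X'$ form a frame for the entrywise product of $M$ and $M'$. Solutions $(P,Q)$ and $(P',Q')$ give the solution consisting of $P\otimes P'$ and the column-by-column Kronecker product of $Q,Q'$. Widths, sizes and bounds on the entries multiply.

The bracket in (\ref{eq:A}) equals
\[
\sum_{\va',\vb'\in\F_p^2}[\va=\va',\ \vb'-\va'\in\Gamma_u]\cdot[\vb=\vb',\ \vb'-\va'\in\Gamma_v].
\]
This is a product $U'X'$ of two $0/1$ matrices, so it gives a frame of width $p^4$ with the solution $(I,X')$. The two operations now yield, in polynomial time, a frame $(U,X)$ for $A$. By (\ref{eq:params}), for large $n$ its width is at most
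\begin{equation}
b^{5D}p^4\le N_2^{6\delta}\le N^\theta.
\label{eq:width}
\end{equation}
The entries of $A$, $U$ and $X$ are integers bounded by a constant depending only on $\theta$. Thus $(U,X)$ meets the requirements on an input of ONE-SIDED FRAME$(\theta)$.

\begin{theorem}
\label{thm:frame}
The frame $(U,X)$ is a yes-instance in the first case of $(\ref{eq:promise})$ and a no-instance in the second. Hence ONE-SIDED FRAME$(\theta)$ is NP-hard for every $\theta\in(0,1)$.
\end{theorem}

\begin{proof}
Suppose first that $\kappa$ is a proper coloring of $G$ with at most $n^{1/s}$ colors, and apply it to arrays entry by entry. There are at most $(n^{1/s})^{s^2}=b$ arrays of colors. For such an array $\omega$, define $o(x,\omega)\in\{0,1\}^s$ by $o_i=[\kappa(x_i)\ne\omega_i]$.

Take $x,y\in{\cal X}$ and write $o=o(x,\kappa(y))$. If $x_i=y_i$, then $o_i=h_i=0$. If $x$ and $y$ conflict in row $i$, then $o_i=h_i=1$. So $|h_i-o_i|\le a_i$ for all $i$, and consequently
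\[
\Delta_S(x_S,y):=g_S(h^S-o^S)+|g_S|\sum_{i\in S}a_i\ge0.
\]
As the notation indicates, this quantity depends on $x$ only through $x_S$. Now (\ref{eq:A1}) can be written as
\[
A_1(x,y)=\sum_\omega g(o(x,\omega))\,[\kappa(y)=\omega]
+\sum_{|S|\le4}\ \sum_{\xi\in(\Omega^s)^S}[x_S=\xi]\,\Delta_S(\xi,y).
\]
This is an NMF $A_1=WQ_1$ with at most $b+(sb)^4\le b^5$ factors, whose entries are integers bounded by a constant. Because $g$ has degree four, each column of $W$ is a sum of functions of at most four rows of $x$. Hence $W=U_1P_1$, and by (\ref{eq:coeff}) the entries of $P_1$ are also integers bounded by a constant. Since $U_1$ has independent columns, $X_1=P_1Q_1$. So $(P_1,Q_1)$ is a solution for $(U_1,X_1)$. The two operations turn it into a small solution for $(U,X)$, whose size obeys the bound (\ref{eq:width}).

Suppose now that $\alpha(G)\le\sqrt n/s$. Call $\cal I$ a {\em clique} of a square matrix if ${\cal I}\times{\cal I}$ is a rectangle. By Lemma~\ref{lem:clash}, a clique of $A_1$ contains at most a fraction $b^{1-r/4}$ of $\cal X$. If $\cal I$ is a clique of $A_2$, then every $\phi_j({\cal I})$ is a clique of $A_1$, so these images together cover at most a fraction $Db^{1-r/4}$ of $\cal X$. Since $r>20$, this is less than $\rho=b^{-r/5}$ for large $n$. By the property of the dispersers, every clique of $A_2$ has fewer than $N_2^\delta$ members.

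We claim that if $(u,\va)$ and $(u',\va')$ are distinct rows of $A$, then at most $\ell$ columns of the form $(u,\vb)$ have positive entries in both. If $u'\ne u$, then $\vb-\va'$ must lie in $\Gamma_u\cap\Gamma_{u'}$, which has at most $\ell$ points. If $u'=u$, write $\va-\va'=(t_1,t_2)\ne(0,0)$. We must have $\vb-\va=(t,f_u(t))$ for some $t$ with
\[
f_u(t+t_1)-f_u(t)=t_2.
\]
For $t_1=0$ this is impossible. For $t_1\ne0$ the left side has degree $\ell-1\ge1$ in $t$, its leading coefficient $\ell t_1$ being nonzero because $p>\ell$. This proves the claim. The same argument applies with rows and columns exchanged.

Let $\Sigma$ be the set of positions $((u,\va),(u,\vb))$ with $\vb-\va\in\Gamma_u$. The entries of $A$ at these positions equal 1. Each row and each column contains exactly $p$ of them, so $|\Sigma|=pN$, and a rectangle with one row or one column contains at most $p$ of them. Consider a rectangle with at least two rows and at least two columns. Call $u$ {\em active} if the rectangle has both a row $(u,\va)$ and a column $(u,\vb)$. By (\ref{eq:A}) the active strings form a clique of $A_2$. By the claim, for each active $u$ the rectangle has at most $\ell$ columns $(u,\vb)$ and at most $\ell$ rows $(u,\va)$. It therefore contains at most $\ell^2N_2^\delta\le p$ positions of $\Sigma$. Thus $A$ is saturated.
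\end{proof}

\begin{theorem}
\label{thm:main}
For every $\epsilon\in(0,1/2)$ and every polynomial-time computable integer function $k(N)$ with $N^{1/2+\epsilon}\le k(N)\le N-1$ for all large $N$, GAP NMF is NP-hard under deterministic many-one reductions.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:frame} and \ref{thm:tensor} with $\theta=\epsilon$. Since $(1+\epsilon)/2<1/2+\epsilon$, Theorem~\ref{thm:pad} then applies.
\end{proof}

\section{Consequences for approximation}
\label{sec:conseq}

An algorithm for NMF can be helped by allowing it extra factors and by allowing it extra error. The next theorem limits what the two together can achieve.

\begin{theorem}
\label{thm:approx}
Let $k(N)$ be as in Theorem~\ref{thm:main}. Unless ${\rm P}={\rm NP}$, there is no polynomial-time algorithm that, given a positive integer $N\times N$ matrix $B$ with $\rank_+(B)=\rank(B)=k(N)$, finds rational $W,H\ge0$ of inner dimension at most $N-1$ with $\|B-WH\|\le1$.
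\end{theorem}

\begin{proof}
Run the algorithm on an instance of GAP NMF for its allotted time and check the output. The check succeeds on every yes-instance and cannot succeed on a no-instance.
\end{proof}

On these inputs the least error attainable with $k(N)$ factors is zero. So, unless ${\rm P}={\rm NP}$, no polynomial-time algorithm using $N-1$ factors comes within any finite ratio of the optimal error for $k(N)$ factors, in any norm.

If the yes-instances are not required to have nonnegative rank equal to their rank, the exponent $1/2$ can be removed. Recall that the Boolean rank of a $0/1$ matrix is the least number of rectangles covering its ones.

\begin{theorem}
\label{thm:rank}
For every $\epsilon\in(0,1)$ it is NP-hard to distinguish $\rank_+(A)\le N^\epsilon$ from $\rank_+(A)=N$, for $N\times N$ nonnegative integer matrices with entries bounded by a constant depending on $\epsilon$. The same gap is NP-hard for the Boolean rank of $N\times N$ matrices of zeros and ones.
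\end{theorem}

\begin{proof}
Use the matrix $A$ of Theorem~\ref{thm:frame} with $\theta=\epsilon$; for Boolean rank, replace its positive entries by ones. In a yes-instance, $A=(UP)Q$ is an NMF with at most $N^\epsilon$ factors, and the supports of its rank-one terms are rectangles covering the positive entries. In a no-instance, $N$ rectangles are needed to cover $\Sigma$, so both ranks equal $N$.
\end{proof}

Theorem~\ref{thm:main} also has a geometric form. The transformation of \cite{Vavasis} from EXACT NMF to INTERMEDIATE SIMPLEX rescales the rows of $B$ and reads them as the slacks of $N$ points of $\R^{k-1}$ in the $N$ inequalities of a polyhedron. If a polytope with $K$ vertices contains the points and lies in the polyhedron, then writing each point as a convex combination of the vertices gives an NMF with $K$ factors. It is therefore NP-hard to distinguish instances with an intermediate simplex from instances in which no intermediate polytope has fewer vertices than there are input points.

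We have not determined how small $k(N)$ can be in Theorem~\ref{thm:main}. The exponent $1/2$ enters only through Theorem~\ref{thm:tensor}, and we do not know whether the full gap remains NP-hard at $k(N)=\lceil N^\epsilon\rceil$. Some lower bound on $k$ is to be expected: for $k=N^{o(1)}$ the algorithms of \cite{AGKM,Moitra} solve EXACT NMF on our inputs in time $2^{N^{o(1)}}$, so NP-hardness would contradict the exponential time hypothesis.

\end{document}
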